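# Finding a duplicate in logarithmic space takes Θ(log log m) passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a stream of $m+1$ symbols from $[m]$, we ask how much space a randomized algorithm needs to find a duplicate in $p$ passes with probability $3/4$. We prove a lower bound of $\Omega\big(\log m\,(\log m/\log\log m)^{1/p}\big)$ bits, and show that $O(\log^{1+1/p}m)$ bits suffice. In particular, $\Theta(\log\log m)$ passes are necessary and sufficient for space $O(\log m)$. This settles the randomized version of a question of Muthukrishnan, and shows that an algorithm of Indyk, Price and Woodruff is optimal. Our main tool is a simulation which, on our hard input distribution, replaces an arbitrary small-space algorithm by a few rounds of real linear measurements, although the stream has no deletions.

## 1 Introduction

A list of $m+1$ numbers from $[m]$ must contain a repetition. Finding one is a basic example of the gap between random and sequential access to data. With random access, $O(\log m)$ bits of memory are enough. Muthukrishnan [Mut05] asked how many sequential passes are needed to achieve the same space.

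**PROBLEM 1.** FINDDUPLICATE: *Given a stream of $m+1$ symbols from $[m]$, output a symbol that occurs more than once.*

Gopalan and Radhakrishnan [GR09] showed that randomness helps greatly: one pass and $O(\log^3 m)$ bits suffice. We determine how far further passes can reduce this space.

### 1.1 Related work

The following bounds were known.

**Deterministic:** Binary search uses $O(\log m)$ passes and $O(\log m)$ bits. Tarui [Tar07] proved that this space requires $\Omega(\log m/\log\log m)$ passes.

**Randomized, one pass:** Jowhari, Sağlam and Tardos [JST11] improved the bound of [GR09] to $O(\log^2m)$ and proved a matching lower bound. Kapralov et al. [KNP+17] determined the dependence on the failure probability.

**Randomized, several passes:** Indyk, Price and Woodruff [IPW11] achieved $O(\log m)$ bits in $O(\log\log m)$ passes. We know of no earlier bound that excludes $O(\log m)$ bits even in two passes. The one-pass lower bounds come from the universal relation, which has a two-round protocol with $O(\log m)$ bits [JST11], so they do not extend.

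The closest earlier lower bound is that of Price and Woodruff [PW13]. They show that locating a heavy coordinate in Gaussian noise with $p$ rounds of linear measurements takes $\Omega(p\log^{1/p}m)$ measurements; see also [KP19]. There are two obstacles to using this result here.

First, a streaming algorithm need not be linear. The reductions to linear sketches in [LNW14, HLY19] use long streams of updates that cancel, and such reductions can fail on restricted streams [KP20]. Our stream has only insertions, and almost every symbol occurs once. Second, Gaussian noise is unavailable. A frequency cannot be negative, and any frequency above one is itself a correct answer.

### 1.2 Our results

**THEOREM 1.** *There is a constant $c>0$ such that, for all large $m$ and all $p\ge1$, every $p$-pass randomized algorithm that solves FINDDUPLICATE with probability $3/4$ uses at least*
$$c\,\log m\,\Big(\frac{\log m}{\log\log m}\Big)^{1/p}$$
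*bits. This holds even for non-uniform algorithms with a clock and free access to random bits.*

The bound is close to optimal.

**THEOREM 2.** *For every $p\geq 1$, there is a $p$-pass randomized algorithm that solves FINDDUPLICATE with probability $3/4$ in space $O(\log^{1+1/p}m)$.*

Theorem 2 combines known techniques, and Theorem 1 is our contribution. The two bounds differ by a factor $O((\log\log m)^{1/p})$, which we have not removed. This factor is constant once $p\ge\log\log\log m$.

**COROLLARY 3.** *To solve FINDDUPLICATE with probability $3/4$ in space $O(\log m)$, $\Theta(\log\log m)$ passes are necessary and sufficient.*

By the reduction in [GR09], Theorem 1 also applies to their problem FINDPOSITIVE, on streams of $2m+1$ unit updates.

### 1.3 Sketch of the lower bound

We plant the duplicates in layers. Each layer has twice as many symbols as the one before, with smaller multiplicities, and it acts as noise for the layers above. We show that a round of $d$ linear measurements multiplies the information known about any layer by only $O(d+1)$.

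The main task is to reduce a general algorithm to such measurements. Our stream contains a long stretch of random *filler* symbols. Seen from the rest of the stream, the filler masks every statistic that the algorithm fails to track while reading it. We identify small changes to a multiset that are masked in this way, and call them *moves*.

Moves can be added and cancelled, so the statistics that survive are linear. A few random missing symbols destroy the modular ones, such as parities, and leave real linear functionals. Tracking each of these through the filler costs $\Omega(\log m)$ bits. Thus $s$ bits buy $O(s/\log m)$ measurements per pass on average.

## 2 Preliminaries

An algorithm has $2^s$ states. Its transitions may depend on the pass, the position and a random string. Its output depends on the final state and that string. We prove a distributional bound, so we fix the string.

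Logarithms are binary. We identify a multiset $u$ with its vector of multiplicities, write $|u|$ for its size, and put $\phi(u)=\sum_a u_a\phi(a)$. A symbol $a$ also stands for the unit vector $e_a$. A *uniform* multiset consists of independent uniform symbols. Closeness of distributions is measured in total variation distance, written TV.

**Parameters.** Until the end of Section 6 we assume, for a large constant $C$, that
$$s\ge\log m,\qquad (Cs/\log m)^p\log\log m\le\log m. \tag{2.1}$$
Hence $p\le\log\log m$ and $s\le\log^2m$. Put $S=2ps$ and $K=\lceil\log m\rceil$. Let $\rho$ be a power of two in $[\log^{10}m,\,2\log^{10}m]$. We use the scales
$$Y,\ L_0,\ L_1,\ N,\ \ell,\ L_2,\ L_3,\ L_4,\ T,\ t,$$
each the 100th power of the one before. Here $Y$ is the largest power of two for which $t^{100}\le m$. Thus $\log Y=\Theta(\log m)$, while $S$, $K$ and $\rho^p$ are $Y^{o(1)}$. All estimates are for large $m$.

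**The planted multiset.** Let $\kappa=2^{10^6}$ and $\sigma_h=N\kappa^{-h}$, so that $\sigma_{\log Y}=1$. For $0\le h\le2K$, *layer $h$* consists of $2^h$ triples $(a,a',g)$, with $a,a'$ uniform symbols and $g$ a standard Gaussian. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^m$. All these choices are independent. Put
$$\hat x=m^{-2}\gamma+\sum_h\sigma_h\sum_{(a,a',g)\text{ in layer }h}\big((K+g)e_a+(K-g)e_{a'}\big).$$
To obtain the multiset $x$, keep only the layers $h\le\log Y$, drop $\gamma$, and round each $\sigma_hg$ to the nearest integer in $[-K\sigma_h,K\sigma_h]$. The size $k$ of $x$ is a fixed number between $2KN$ and $3KN$.

The symbols in layers $h\le5\log Y$ are the *top symbols*. Call $\hat x$ *typical* if all its Gaussians have magnitude at most $K$, which holds with probability $1-o(1)$. In that case
$$\|\hat x-x\|_1\le Y^2,\qquad\|\hat x\|_1\le2k,\qquad\sum_{a\text{ not top}}|\hat x_a|\le k^{-3}. \tag{2.2}$$

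**The stream.** List $x$ as $a_1\le\dots\le a_k$. The stream has three parts.

1. There are $k$ *planted blocks* of length $\ell$. Block $j$ has $a_j$ at a uniformly random position, and uniform symbols elsewhere.
2. There are $t$ *filler blocks*, each of $t$ uniform symbols.
3. Draw $k-1$ further uniform symbols, the *decoys*. Let $y$ be the multiset of the decoys and all entries of the blocks other than the $k$ planted ones. The *tail* lists the first $m-|y|$ symbols outside $y$.

The length is $m+1$. With probability $1-o(1)$ the multiset $y$ has no repetition, and then every duplicate lies in $x$.

**Outline.** Section 3 extracts linear functionals from the filler. Section 4 shows that they determine the distribution of the state at the end of a pass. Section 5 builds the simulator and counts its measurements. Section 6 shows that so few measurements cannot locate a top symbol.

## 3 Extracting a Linear Structure

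In this section we are given groups $J_1,\dots,J_\rho$, each of at least $t/Y$ blocks. The blocks are independent, and block $j$ is uniform on a set $A_j\subseteq[m]^t$ of density at least $2^{-S}$. Everything we construct depends only on these sets.

**Pieces.** Let $L\le T+1$. To draw an *$L$-piece* of a group, choose a uniform block $j$ in it, a uniform $w\in A_j$, and $L$ distinct random positions. The *content* $c$ is the tuple of entries at these positions. The *label* $\lambda$ consists of $j$, the set of positions, and the remaining entries.

By the inequalities of Shearer and Pinsker, $c$ is $\sqrt{SL/t}$-close to uniform. Its entropy given $\lambda$ is at least $L\log m-S$. Couple $c$ with an exactly uniform content, keeping the label. By Fano's inequality, this loses at most two bits of conditional entropy. We obtain a channel from multisets of size $L$ to labels such that
$$I(c;\lambda)\le2S\quad\text{for uniform }c. \tag{3.1}$$
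An *ideal piece* is a uniform content with a label drawn from this channel. It is $\sqrt{SL/t}$-close to a piece.

**Views.** For a multiset $u$, the distribution $\mathcal W(u)$ is generated as follows.

- For each $L\in\{L_1,L_2,L_3,L_4\}$, draw $T$ ideal $L$-pieces of $J_\rho$. These are the *short pieces*.
- For each element $a$ of $u$, with multiplicity, draw a *long piece*: take a uniform $c_0$ of size $T$, and apply the channel of $J_\rho$ to $c_0+a$.
- Output the multiset of all labels, and the sum of all short contents and all the multisets $c_0$.

Later we also add, as short pieces, $T$ ideal $L_0$-pieces from each of certain groups. Views have two basic properties.

**(V1)** The distance $\mathrm{TV}(\mathcal W(u),\mathcal W(u'))$ does not increase if we add the same multiset to $u$ and $u'$, or add short pieces. Both operations add independent data to the output.

**(V2)** Put $n=L_4^3$, and let $c$ be uniform of size $2n$. Suppose all pieces come from groups after $J_i$. Then there is a randomized map $\mathcal R$ such that $\mathcal R(\mathcal W(c))+c$ is $1/T$-close to the sum of all blocks in these groups.

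To see (V2), note that the pieces are now independent and ideal, and there are at most $(\rho+5)T$ of them. Up to error $1/T$, they are true pieces from distinct blocks. The map adds the entries in their labels, and fresh samples of the unused blocks.

### 3.1 Moves

Call $(u,u')$ an *exchange* if $|u|=|u'|$ and $\mathrm{TV}(\mathcal W(u),\mathcal W(u'))\le T^{-1/4}$.

Exchanges arise from the following *array experiment*, for a given group and length $L$. Let $P$ be a uniform array with $4L$ rows and $L$ columns. Choose $b\in[4L]^L$ uniformly, and let $P_b$ consist of entry $b_i$ from each column $i$. Draw a label $\lambda$ for $P_b$. Let $b'$ be an independent copy of $b$ given $(P,\lambda)$. Put
$$u=P-P_b,\qquad u'=P-P_{b'},\qquad L'=|u|=(4L-1)L.$$
Both $(P,b)$ and $(P,b')$ are uniform, and (3.1) gives
$$I(b;b'\mid P)\le2S. \tag{3.2}$$
The next lemma is an almost-periodicity statement in the spirit of [KV83, CS10].

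**LEMMA 3.1.** *If $\mathcal W$ includes $T$ short pieces of this group and length, then $(u,u')$ is an exchange with probability at least $1-L_4^{-20}$.*

*Proof.* Take independent copies $(P^j,b^j,\lambda^j,u^j)$ for $0\le j\le T$. For $j\ge1$, use $(P^j_{b^j},\lambda^j)$ as a short piece. Form $L'$ long contents by dealing one symbol of every $u^j$ to each, in a fixed order. These contents are uniform, independent, and independent of the short pieces. Let $\Theta$ be their labels.

Given $(P^0,b^0,\lambda^0)$, this generates $\mathcal W(u^0)$, apart from other short pieces that are drawn independently. The sum in the output is $\sum_{j\ge1}P^j$, which does not depend on any $b^j$.

Condition on all arrays $P^j$ and labels $\lambda^j$. The $b^j$ remain independent, and by (3.1), $\Theta$ carries at most $2SL'$ bits of information about them. The indices $0,\dots,T$ play symmetric roles in $\Theta$. So, given $(P^0,\lambda^0)$, the output carries at most $2SL'/T$ bits about $b^0$. Pinsker's inequality and the triangle inequality give
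$$\mathbb E\,\mathrm{TV}(\mathcal W(u),\mathcal W(u'))\le4L\sqrt{S/T}.$$
Markov's inequality completes the proof. ∎

We next show that most symbols can be absorbed into a uniform multiset, leaving it uniform.

**DEFINITION 1.** (SOLUBLE SYMBOLS, MOVES) *Consider a coupling of two pairs $(c,d)$ and $(c',d')$ of sizes $(L'-1,L)$ and $(L',L-1)$, where each pair consists of two independent uniform multisets.*

- *A symbol $a$ is $L_4$-soluble if, for $L=L_4$, some such coupling has the following property with probability at least $1-L^{-1/5}$: we have $c+d=c'+d'$, and $(c+a,c')$ is an exchange.*
- *A move is a vector $u-u'$, where $(u,u')$ is an exchange, $|u|\le4L_3^2$, and all symbols of $u$ and $u'$ are $L_4$-soluble.*
- *For $L\in\{L_1,L_2\}$, we define $L$-soluble in the same way, but require $c+a-c'$ to be a move.*

*The cost of a vector is the least number of moves that sum to it.*

Cost is symmetric and subadditive, and a vector of finite cost has coordinate sum zero. Solubility always refers to the view without $L_0$-pieces. Adding such pieces only creates more moves.

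**LEMMA 3.2.** *For $L\in\{L_1,L_2,L_4\}$, all but an $L^{-1/5}$ fraction of the symbols are $L$-soluble. For $L\le L_3$, the vector $u-u'$ in Lemma 3.1 is a move with probability at least $1-1/L_3$.*

*Proof.* Start with $L=L_4$. In the array experiment, choose a uniform column $i$, and let $a$ be its entry in row $b'_i$. Set
$$c=u-a,\qquad d=P_b,\qquad c'=u',\qquad d'=P_{b'}-a,$$
where $c$ is defined when $b_i\neq b_i'$. Then $c+d=c'+d'$, and $a,c',d'$ are independent and uniform.

By (3.2) and Pinsker's inequality, $(P,b,i,b'_i)$ is $\sqrt{S/L}$-close to uniform. Hence, by changing $(c,d)$ with probability $O(\sqrt{S/L})$, we can make $a,c,d$ independent and uniform too. The coupling fails with total probability at most $L^{-2/5}$, and Markov's inequality over $a$ proves the claim for $L_4$.

The second assertion now follows from Lemma 3.1 and a union bound over the entries of $P$. Using it, the same argument applies to $L_1$ and $L_2$. ∎

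**LEMMA 3.3.** (Cancellation) *If $u-u'$ has cost at most $\ell^3$, and $c$ is uniform of size at least $n$, then*
$$\mathbb E_c\,\mathrm{TV}(\mathcal W(c+u),\mathcal W(c+u'))\le1/L_3.$$

*Proof.* Write $u-u'=\sum_j(v_j-v'_j)$ as a sum of moves, and put $r=\sum_jv_j$. Then $|r|\le L_3^3$ and $u+\sum_jv'_j=u'+r$. By (V1), for every $c_0$,
$$\mathrm{TV}(\mathcal W(c_0+r+u),\mathcal W(c_0+r+u'))\le\ell^3T^{-1/4}.$$
Take $c_0$ uniform of size $|c|-|r|$. Absorb the symbols of $r$ one at a time, applying $L_4$-solubility to a part of the current uniform multiset. This couples $c_0$ with $c$ so that, except with probability $|r|L_4^{-1/5}$,
$$\mathrm{TV}(\mathcal W(c_0+r),\mathcal W(c))\le|r|T^{-1/4}.$$
Apply (V1) again, and add the errors. ∎

### 3.2 Coordinates

Let $\Omega_2$ be the set of $L_2$-soluble symbols, and let $\Omega_1\subseteq\Omega_2$ consist of those that are also $L_1$-soluble. The next proof uses the standard covering and dissociated-set arguments of additive combinatorics [TV06].

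**LEMMA 3.4.**

*(a) The multisets of at most $\ell$ symbols of $\Omega_2$ can be colored with $m^{45S}$ colors so that any two of the same color differ by a vector of cost at most $5\ell$.*

*(b) There are a set $\Lambda\subseteq\Omega_1$ with $|\Lambda|\le45S\log m$ and a map $H:[m]\to\{-1,0,1\}^\Lambda$ such that $a-H(a)$ has cost at most $5\ell$ for every $a\in\Omega_1$.*

*Proof.* (a) Call $c,c'\in[m]^{L_3}$ *neighbors* if $c-c'$ is a move. Call $c$ *popular* if its neighbors have density at least $m^{-22S}$. In the array experiment for $L_3$, let $\mathcal E$ be the event that $P_b$ is unpopular and $P_{b'}$ is its neighbor.

Suppose first that $b$ and $b'$ were independent. They would agree in $20S$ or more columns with probability at most $4^{-20S}$. Given any smaller set of agreeing columns, $(P_b,P_{b'})$ has density at most $m^{20S}$ relative to a uniform pair. So $\mathcal E$ would have probability at most $4^{-20S}+m^{-2S}\le2^{-39S}$.

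By (3.2), its true probability is at most $(2S+1)/39S<0.1$. Lemma 3.2 now shows that a uniform tuple is popular with probability at least $0.8$.

Choose a maximal family of popular tuples with disjoint neighborhoods, and call them *centers*. There are at most $m^{22S}$ centers, and every popular tuple is within two moves of one.

Fix $a_0\in\Omega_2$, and let $v$ be a multiset as in (a). Start from a uniform $c$ of size $L_3$. For each element of $v$, absorb it by $L_2$-solubility, and then apply the coupling for $a_0$ in reverse. The result $c'$ is uniform. Except with probability $2\ell L_2^{-1/5}=o(1)$, the vector $c+v-c'-|v|a_0$ has cost at most $2\ell$.

In some such outcome both $c$ and $c'$ are popular. Color $v$ by $|v|$ and their two centers. Two multisets of the same color differ by cost at most $4\ell+8$.

(b) Let $\Lambda\subseteq\Omega_1$ be maximal such that no nonzero $\{-1,0,1\}$-vector on $\Lambda$ has cost at most $5\ell$. Its subsets of size at most $\ell$ have distinct colors, which bounds $|\Lambda|$. For $a\in\Omega_1\setminus\Lambda$, maximality gives such a vector on $\Lambda\cup\{a\}$ with coefficient $1$ at $a$. Write it as $a-H(a)$. Put $H(a)=a$ on $\Lambda$, and $H(a)=0$ outside $\Omega_1$. ∎

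**DEFINITION 2.** (PREDICTABLE FUNCTIONS) *Draw an $L_0$-piece $(c,\lambda)$ of a group. Draw a uniform $b$ and an array $P$ with $P_b=c$ whose other entries are uniform. A function $\phi$ is predictable on the group if some function $f$ satisfies*
$$\Pr\big[\,|\phi(c)-f(P,\lambda)|>k^{-9}\big]\le1/L_0.$$

**LEMMA 3.5.** *There is a set $\mathcal I$ of at least $\rho/2$ indices $i<\rho$, each with a family $\mathcal F_i$ of at most $|\Lambda|$ functions $[m]\to[-1,1]$, such that the following hold.*

*(a) Every $\phi\in\mathcal F_i$ is predictable on $J_i$.*

*(b) Add to $\mathcal W$ the $L_0$-pieces of all groups after $J_i$. Let $x,x'$ be multisets of $k$ symbols of $\Omega_1$ with $|\phi(x-x')|\le L_0$ for all $\phi\in\mathcal F_i$. Then there is an integer vector $e$ on $\Lambda$, with $\|e\|_1\le L_0^2$, such that $x-x'-e$ has cost at most $\ell^2$.*

*Proof.* Let $Z_g=P_b-P_{b'}$ in the array experiment for $J_g$ and $L_0$. Call $Z_g$ *good* if it is supported on $\Omega_1$ and is a move once the $L_0$-pieces of $J_g$ are added. By Lemma 3.2, this fails with probability at most $L_0^{-2}$. Extend $H$ linearly, and put
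$$\Gamma_g=\mathbb E\big[H(Z_g)H(Z_g)^{\mathsf T}\mathbf 1_{\rm good}\big],\qquad\Sigma_i=k^{-20}\mathrm{Id}+\sum_{g>i}\Gamma_g.$$
All eigenvalues of $\Sigma_i$ lie in $[k^{-20},k]$. So $\det\Sigma_{i-1}>2\det\Sigma_i$ for at most $|\Lambda|\log m<\rho/3$ indices. Let $\mathcal I$ consist of the other indices in $\{1,\dots,\rho-1\}$. For these, $\Gamma_i\preceq\Sigma_i$.

Take an orthonormal eigenbasis of $\Sigma_i$. For each basis vector $\psi$ with eigenvalue at most $2k^{-20}$, put the function $\phi(a)=\langle\psi,H(a)\rangle/\sqrt{|\Lambda|}$ in $\mathcal F_i$.

(a) Since $\Gamma_i\preceq\Sigma_i$, we have $\Pr[|\phi(Z_i)|>k^{-9}]\le2k^{-2}+L_0^{-2}$. Predict $\phi(P_b)$ by $\phi(P_{b'})$, and fix the best randomness for drawing $b'$. Passing from ideal to true pieces adds error $\sqrt{SL_0/t}$.

(b) Write $H(x-x')=v+v'$, where $v$ is the projection on the chosen eigenvectors. Then $\|v\|_2\le|\Lambda|L_0$. Also $v'=\sum_{g>i}\Gamma_g\eta$ for some $\eta$ with $\|\eta\|_2\le2k^{21}\sqrt{|\Lambda|}$.

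Hence $v'$ is a linear combination of vectors $H(Z)$, with each $Z$ good for a group after $J_i$, whose coefficients have total magnitude at most $k^{22}$. By Carathéodory's theorem, $|\Lambda|+1$ terms suffice. Round their coefficients toward zero, to integers $n_j$, and put
$$e=H(x-x')-\sum_jn_jH(Z^{(j)}).$$
Then $\|e\|_1=O(|\Lambda|^2L_0)\le L_0^2$. Each $H(Z^{(j)})$ has cost at most $1+10L_0\ell$, and $x-x'-H(x-x')$ has cost at most $10k\ell$. The total is at most $\ell^2$. ∎

## 4 Simulating One Message

Keep the setting of Section 3. Suppose also that each planted block $j$ has a set $A_j\subseteq[m]^\ell$ of possible contents and a set $F_j\subseteq[\ell]$ of *free* positions, with three properties.

- All strings of $A_j$ agree outside $F_j$.
- $A_j$ is *spread*: for uniform $w\in A_j$ and every $Q\subseteq F_j$, each value of $w_Q$ has probability at most $(2/m)^{|Q|}$.
- All $w\in A_j$ have the same *color*, meaning the color of the multiset of entries of $w$ that lie in $\Omega_2$.

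Define
$$\omega_j(a)=\frac m\ell\sum_{q\in F_j}\Pr_{w\in A_j}[w_q=a].$$
A symbol $a$ is *normal* if $a\in\Omega_1$ and $|\omega_j(a)-1|\le k^{-2}$ for all $j$. A multiset is normal if all its symbols are.

Let $x=(a_1\le\dots\le a_k)$ be normal. The *canonical* planted blocks for $x$ are independent, and block $j$ is uniform over the pairs $(q,w)\in F_j\times A_j$ with $w_q=a_j$. Here $q$ is the planted position. Let $z$ be the multiset of the other free entries of all planted blocks, and let $\pi_x$ be its distribution.

**LEMMA 4.1.** *Let $x$ be normal and $z\sim\pi_x$. Then $z$ is supported on $\Omega_2$ except with probability $O(k/\ell)$. If $c_0$ is independent and uniform of size at least $L_4$, then $c_0+z$ is $O(k/\ell)$-close to uniform.*

*Proof.* In block $j$, the positions $q$ with $\Pr[w_q=a_j]<1/(m\ell)$ are chosen with total probability at most $2/\ell$. Fix planted positions that are not of this kind. View $z$ as a tuple. Spreadness gives $\Pr[z_Q=v]\le(4\ell/m)^{|Q|}$ for all $Q$ and $v$. A union bound and Lemma 3.2 give the first claim.

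For the second, we use the usual second moment bound for planting, as in [MNSZ22]. Hide each entry of $z$ at a random place in its own column of height $L_3$, filled from $c_0$. The density of this array relative to uniform has second moment at most
$$\mathbb E(4\ell)^{|Q|}\le(1+4\ell/L_3)^{k\ell},$$
where $Q$ is the set of columns in which two independent choices of places agree. So the array is $1/\ell$-close to uniform. ∎

Suppose $z$ and $z'$ are outcomes of $\pi_x$ and $\pi_{x'}$ supported on $\Omega_2$. Applying Lemma 3.4(a) to each block gives
$$\mathrm{cost}(z+x-z'-x')\le5k\ell. \tag{4.1}$$

**LEMMA 4.2.** *Fix $i\in\mathcal I$. Let $G$ be the sum of the blocks in the groups after $J_i$. Let $\xi$ be uniform of size at least $L_1^3$, and let $\mathcal B$ be any randomized map from multisets to $s$-bit strings. For normal $x$, draw $z\sim\pi_x$ and put $M=\mathcal B(z+G+\xi)$, with all choices independent.*

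*(a) The pair $(z,M)$ is $k^{-1/3}$-close to the product of its marginals.*

*(b) If $x'$ is normal and $|\phi(x-x')|\le L_0$ for all $\phi\in\mathcal F_i$, then the distributions of $M$ under $x$ and $x'$ are $1/L_0$-close.*

*Proof.* Use the view from Lemma 3.5(b). By (V2), up to error $1/T$, the message $M$ is a fixed randomized function of
$$\big(\mathcal W(c),\ c+z+\xi\big),\qquad c\text{ uniform of size }2n. \tag{4.2}$$

(a) Apply Lemma 4.1 $k$ times to replace $c$ by $c_0+z_1+\dots+z_k$. Here the $z_j$ are independent copies of $z$, and $c_0$ is uniform of size at least $n$. Fix an outcome $z^*$ of $\pi_x$ supported on $\Omega_2$. By (4.1) and Lemma 3.3, we may replace the first component of (4.2) by $\mathcal W(c_0+kz^*)$. The total error is $O(k^2/\ell)$.

Now $M$ depends on $z,z_1,\dots,z_k$ only through their sum. By symmetry and independence, $I(z;M)\le s/k$. Pinsker's inequality gives (a).

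(b) Take $e$ from Lemma 3.5(b). It has coordinate sum zero. Let $\zeta$ be uniform of size $L_1^3$.

For each positive unit of $e$, apply $L_1$-solubility, taking the first multiset of the pair from $\zeta$ and the second from $\xi$. For each negative unit, apply it in reverse. This gives a pair $(\zeta',\xi')$ distributed as $(\zeta,\xi)$. Except with probability $L_0^2L_1^{-1/5}$,
$$\zeta'+\xi'=\zeta+\xi,\qquad\mathrm{cost}(\zeta'-\zeta-e)\le L_0^2.$$

Draw $z\sim\pi_x$ and $z'\sim\pi_{x'}$ independently. By Lemma 4.1, the pairs (4.2) for $x$ and $x'$ are $O(k/\ell)$-close, respectively, to
$$\big(\mathcal W(c_0+z'+\zeta),\ c_0+z+z'+\zeta+\xi\big)\quad\text{and}\quad\big(\mathcal W(c_0+z+\zeta'),\ c_0+z+z'+\zeta'+\xi'\big),$$
where $c_0$ is independent and uniform of size at least $n$.

Outside the failure events, the second components are equal. By (4.1), the vector $(z+\zeta')-(z'+\zeta)$ then has cost at most $5k\ell+\ell^2+L_0^2\le\ell^3$. Lemma 3.3 compares the first components. The errors sum to less than $1/L_0$. ∎

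## 5 Simulating the Algorithm

### 5.1 Exposing a run

We reveal a run in stages, recording a *history*. Before pass $r$, the *live data* are the planted blocks, an interval $G_r$ of filler blocks, and a list of decoys. The filler blocks before $G_r$ are in the history. Initially $G_1$ is the whole filler, $N$ decoys are live, and all positions of the planted blocks are free. For any block, $A_j$ is the set of contents consistent with what Steps 1 and 3 below have recorded about that block.

---
**ALGORITHM 1.** EXPOSING PASS $r$

**Step 1:** Run the algorithm to the end of $G_r$. Record its state after every block.

**Step 2:** Cut $G_r$ into $\rho$ equal intervals $J_1,\dots,J_\rho$, and apply Section 3 to them. Cut the live decoys into $\rho$ equal parts. Let $U_g$ consist of the contents of $J_g$ and the $g$-th part of the decoys.

**Step 3:** For each planted block, record its color. Then record its part in the partition described below.

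**Step 4:** Choose $i\in\mathcal I$ uniformly. Record $i$, the data $U_1,\dots,U_{i-1}$, and the state $M$ at the end of the pass. Keep only the planted blocks and $U_i$ live.

---

Step 3 uses the density-restoring partition of [GPW17]. Start with $A^*=A_j$. Take a maximal $Q\subseteq F_j$, possibly empty, on which some value is taken by at least a $(2/m)^{|Q|}$ fraction of $A^*$. Remove the strings with this value as one part, with free positions $F_j\setminus Q$, and repeat. By maximality, every part is spread. So the assumptions of Section 4 hold after Step 3.

The *defect* of a planted block is
$$\ell-|F_j|+\log\big(m^{|F_j|}/|A_j|\big).$$
A part removed while $|A^*|\ge|A_j|/m$ increases the defect by at most $\log m$. We *abort* as soon as a planted block has defect above $Y$, or a live filler block has density below $2^{-S}$.

If we do not abort, subadditivity of entropy and Pinsker's inequality give
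$$\mathbb E_a|\omega_j(a)-1|\le Y/\ell+\sqrt{2Y/\ell}.$$
By Markov's inequality and Lemma 3.2, at most a $1/L_0$ fraction of the symbols are abnormal in each pass.

**The last message.** Condition on $\hat x$, the live data, and the history after Step 3. The remaining data are the filler blocks after $G_r$ and the decoys that are neither live nor recorded. They are uniform subject to their sets $A_j$ and to producing the earlier messages $M$.

Given the history, each of those messages is a function of the remaining data and $y$, and so is the next message. Hence the next $M$ has the conditional distribution
$$\mathcal B_0(\text{sum of the live decoys and the live non-planted entries}), \tag{5.1}$$
where the randomized map $\mathcal B_0$ depends only on the history. Extend it arbitrarily to histories and sums of probability zero.

Given $i$ and $U_{<i}$, define $\mathcal B$ as follows. Add to the argument the fixed entries of the planted blocks, the data $U_{<i}$, and a fresh sample of $U_i$. Then apply $\mathcal B_0$.

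### 5.2 The simulator

The simulator accesses $\hat x$ only through measurements $\phi(\hat x)$. It keeps a list $\phi_1,\dots,\phi_D$, initially empty, and it *marks* symbols.

An *approximation* of $\phi$ is a function $\phi'=\alpha_0+\sum_{j\geq 1}\alpha_j\phi_j$, with $\sum_{j\ge1}\alpha_j^2\le k^2$, such that $|\phi-\phi'|\le1/k$ outside an exceptional set of density at most $Y^{-8}$.

---
**ALGORITHM 2.** SIMULATING PASS $r$

**Step 1:** Draw every live block uniformly from its set $A_j$, with nothing planted, and draw fresh decoys. Use these to perform Algorithm 1, except for producing $M$.

**Step 2:** For each $\phi\in\mathcal F_i$ in turn, choose an approximation $\phi'$. If there is none, append $\phi$ to the list and put $\phi'=\phi$. Mark the exceptional sets and the abnormal symbols.

**Step 3:** Measure the new functions in the list. In the first pass, also measure the constant function $1$.

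**Step 4:** Choose a normal multiset $x'$ of size $k$ with $|\phi(x')-\phi'(\hat x)|\le L_0/2$ for all $\phi\in\mathcal F_i$. Draw $M$ from the distribution in Lemma 4.2 for $x'$ and $\mathcal B$. If there is no such $x'$, choose $M$ arbitrarily.

---

After pass $p$, the simulator also marks the algorithm's output. The marked set has density at most
$$p\,(1/L_0+45S Y^{-8}\log m)+1/m\le Y^{-7}.$$
Call a simulation *clean* if it does not abort and marks no top symbol.

**LEMMA 5.1.** *The probability that the algorithm's output on the true stream is outside $x$ is at least $\Pr[\text{clean}]-o(1)$.*

*Proof.* Fix a typical $\hat x$. Extend a simulated history by *canonical live data*: canonical planted blocks for $x$, filler blocks uniform on their sets $A_j$, and uniform decoys, all independent. Restrict this distribution to histories that are clean so far.

We claim that after $r$ passes, the true distribution of the history and live data dominates this measure, apart from mass $O(r\log^{-4}m)$. Initially the two are equal. The true distribution evolves by Steps 1–3 of Algorithm 1 and by (5.1). So it suffices to apply these transitions to canonical data.

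The outcome of Steps 1–3 specifies a product of smaller sets $A'_j$. The simulator produces it with probability $\prod_j|A'_j|/|A_j|$. A canonical planted block has $|A_j|\,\ell\,\omega_j(a_j)/m$ possible values. So canonical data produce the same outcome, with all planted positions still free, with that probability multiplied by
$$\prod_{j=1}^k\frac{\omega'_j(a_j)}{\omega_j(a_j)}.$$
On clean histories this factor is at least $1-2/k$. Conditioned on this event, the data are again canonical.

In Step 4, let $R$ denote the planted blocks. The chain rule gives $\sum_iI(M;U_i\mid R,U_{<i})\le s$. Since $|\mathcal I|\ge\rho/2$, we may compute $M$ from an independent copy of $U_i$, at an average error of $\sqrt{s/\rho}\le\log^{-4}m$.

Now $M=\mathcal B(z+G+\xi)$ as in Lemma 4.2, where $\xi$ consists of the decoys in $U_{>i}$. There are at least $N/\rho^p\ge L_1^3$ of these. The message depends on $R$ only through $z$. By Lemma 4.2(a), we may make it independent of $R$, at error $k^{-1/3}$.

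An approximation satisfies $|\alpha_0|\le2+k\sqrt D$, and hence $|\phi-\phi'|\le k^2$ everywhere. On a clean history, (2.2) therefore gives
$$|\phi(x)-\phi'(\hat x)|\le Y^2+3\le L_0/2.$$
So $x$ is itself a candidate for $x'$, and the chosen $x'$ satisfies $|\phi(x-x')|\le L_0$ on $\mathcal F_i$. By Lemma 4.2(b), the simulator's $M$ has the right distribution up to error $1/L_0$. This proves the claim.

In a clean simulation the output is marked, so it is not a top symbol and does not lie in $x$. ∎

### 5.3 Counting the measurements

**LEMMA 5.2.** *With probability $1-o(1)$, the simulator does not abort and its final list has length $D=O(S/\log m)$.*

*Proof.* Suppose a set is split into at most $2^j$ parts. A uniform element lies in a part of relative size below $2^{-j}/m$ with probability at most $1/m$. Apply this to each block in each pass, together with the bound for the density-restoring partition.

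Except with probability $O(pt/m)$, all filler densities stay at least $(2^sm)^{-p}\ge2^{-S}$, and all defects are $O(pS\log m)<Y$. So an abort has probability $o(1)$.

*The listed functions stay predictable.* A function appended in pass $r$ has a predictor on $G_{r+1}$, by Lemma 3.5(a). Consider its failure probability on the live interval in later passes. Refining the sets $A_j$ preserves this probability in expectation. Choosing among at least half of the $\rho$ subintervals at most doubles it.

So the expected sum of the final failure probabilities is $O(2^p pS\log m/L_0)=o(1)$. Put $\Phi=(\phi_1,\dots,\phi_D)$. With probability $1-o(1)$, some final block $j$ has
$$\Pr\big[\|\Phi(c)-f(P,\lambda)\|_2\le k^{-2}\big]\ge1/2,$$
where $f$ collects the predictors and $w$ is uniform on $A_j$.

If $w$ is instead uniform on $[m]^t$, this probability is at least $2^{-S-1}$. In that case $P$ is uniform, and $b$ is independent of $(P,\lambda)$. We show that the probability is then at most $Y^{-D/7}$ for $D\geq1$. This gives $D\le7(S+1)/\log Y$, as required.

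*The differences span many directions.* Let $v=\Phi(a)-\Phi(a')$ for uniform $a,a'$. We claim that every subspace $U\subseteq\mathbb R^D$ of dimension below $D/3$ satisfies
$$\Pr[\mathrm{dist}(v,U)\ge k^{-2}]\ge Y^{-8}/2. \tag{5.2}$$
Suppose not, and put
$$\Sigma=k^{-4}\mathrm{Id}+\mathbb E\big[vv^{\mathsf T}\mathbf 1_{\mathrm{dist}(v,U)<k^{-2}}\big].$$
Let $\eta=e_j-\alpha$, with $\alpha$ supported on the coordinates before $j$. If $\|\alpha\|_2>k$, then $\eta^{\mathsf T}\Sigma\eta\ge k^{-2}$. Otherwise $\Pr[|\langle\eta,v\rangle|>1/k]>Y^{-8}$, because $\phi_j$ had no approximation. In both cases $\eta^{\mathsf T}\Sigma\eta\ge Y^{-8}k^{-2}/2$.

Multiplying the successive Schur complements gives $\det\Sigma\ge(Y^{-8}k^{-2}/2)^D$. But more than $2D/3$ eigenvalues of $\Sigma$ are at most $2k^{-4}$, and all are at most $5D$. This is a contradiction, so (5.2) holds.

*Anti-concentration.* We follow Halász's Fourier method [Hal77]. In each column, reveal an unordered pair consisting of the row chosen by $b$ and another random row. Given $P$ and these pairs, $\Phi(P_b)$ is a constant plus $\sum_{j\le L_0}\pm v_j/2$, with independent uniform signs. The $v_j$ are independent copies of $v$.

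Scan the columns greedily, using (5.2). Except with probability $e^{-Y^2}$, we obtain $Y$ disjoint batches of $\lceil D/3\rceil$ vectors, where each vector is at distance at least $k^{-2}$ from the span of its predecessors in its batch.

Let $\theta\sim\mathcal N(0,k^4\mathrm{Id})$. The Gaussian Fourier identity and Hölder's inequality bound the probability that the signed sum lies in any given ball of radius $k^{-2}$ by
$$e^{1/2}\,\mathbb E_\theta\prod_j\Big|\cos\frac{\langle\theta,v_j\rangle}2\Big|\ \le\ e^{1/2}\prod_{\text{batches}}\Big(\mathbb E_\theta\prod_{v\in\text{batch}}\Big|\cos\frac{\langle\theta,v\rangle}2\Big|^Y\Big)^{1/Y}.$$
Within a batch, each $\langle\theta,v\rangle$ is Gaussian with variance at least $1$ given its predecessors. Its conditional density modulo $2\pi$ is bounded, so it contributes a factor $O(Y^{-1/2})$. The total probability is at most $O(Y^{-1/2})^{\lceil D/3\rceil}+e^{-Y^2}\le Y^{-D/7}$. ∎

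## 6 A Lower Bound for Measurements

The recurrence in this section has the same shape as in [PW13]. Here, however, every layer must be protected, including those that serve as noise. We use the following fact, whose proof is the leverage-score argument of [CLM+15].

**LEMMA 6.1.** *Let $v_1,\dots,v_q,v'_1,\dots,v'_{q'}$ be independent samples from a symmetric distribution on $\mathbb R^D$. Put $V=\sum v_jv_j^{\mathsf T}$, $V'=\sum v'_jv_j'^{\mathsf T}$ and $\Delta=\sum v_j$. Except with probability $4Dq/q'$, both $V\preceq V'$ and $\Delta\Delta^{\mathsf T}\preceq V'$.*

*Proof.* Let $Z$ be the pseudoinverse of $V+V'$. The values $v^{\mathsf T}Zv$ over all samples sum to at most $D$. By exchangeability, $\mathbb E\sum_jv_j^{\mathsf T}Zv_j\le Dq/q'$. By symmetry of signs, $\Delta^{\mathsf T}Z\Delta$ has the same expectation. If both quantities are at most $1/2$, then $V$ and $\Delta\Delta^{\mathsf T}$ are dominated by $(V+V')/2$, which is in turn dominated by $V'$. ∎

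**LEMMA 6.2.** *There is a constant $C_1$ with the following property. Suppose a procedure makes at most $D$ exact linear measurements of $\hat x$ in $p$ adaptive rounds, where*
$$(C_1(1+D/p))^p\log\log m\le\log Y,$$
*and outputs a set of density at most $Y^{-7}$. Then the set contains a top symbol with probability $o(1)$.*

*Proof.* Fix the procedure's coins, and discard linearly dependent queries. Let $d_r$ be the number of queries in round $r$, and let $\tau_r$ be the vector of all answers through that round. Starting from $\beta_0=0$, define
$$\nu_r=\lceil\beta_{r-1}+10\log K\rceil,\qquad W_r=\kappa^{\nu_r}K^5,\qquad\beta_r=\beta_{r-1}+2d_r\log W_r+1.$$
Then $\nu_{r+1}=O((d_r+1)\nu_r)$. By the AM–GM inequality and the hypothesis, all $\nu_r$ and $\beta_r$ are at most $\log Y$ when $C_1$ is large. The hypothesis also gives $D\le K$.

For each round, draw a fresh independent copy of the symbols of all layers. We call it the *ghost*, and mark its quantities with tildes. Fix a round $r$, and let $\Phi$ be the matrix of all queries through that round. Define
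$$V_h=\sum_{\text{layer }h}(\Phi(a)-\Phi(a'))(\Phi(a)-\Phi(a'))^{\mathsf T},\qquad u_h=\sum_{\text{layer }h}(\Phi(a)+\Phi(a')),$$
$$\Sigma_h=m^{-4}\Phi\Phi^{\mathsf T}+\sum_{j\ge h}\sigma_j^2V_j,\qquad\mu_h=\Phi\hat x_{<h}+K\sum_{j\ge h}\sigma_ju_j.$$
Here $\hat x_{<h}$ is the contribution of the true layers before $h$. The ghost mean $\tilde\mu_h$ uses this same true contribution.

Given all symbols and $\hat x_{<h}$, the vector $\hat x$ is Gaussian. Each query is determined by earlier answers. So the new answers have the distribution obtained by conditioning $\mathcal N(\mu_h,\Sigma_h)$ on the earlier ones. Write $\|v\|_\Sigma^2=v^{\mathsf T}\Sigma^{-1}v$. Then $\|\tau_r-\mu_h\|_{\Sigma_h}^2$ is the sum of the squared standardized innovations, and has expectation at most $D$.

Put $\nu=\nu_r$. Call round $r$ *good* if the following two conditions hold.

1. For all $h\le K$, we have $V_h\preceq\tilde V_{h+\nu}$, $\ (u_h-\tilde u_h)(u_h-\tilde u_h)^{\mathsf T}\preceq\tilde V_{h+\nu}$, and $\tilde V_h\preceq V_{h+\nu}$.
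2. For all $h\le2K$, we have $\|\tau_r-\mu_h\|_{\Sigma_h}\le K^3$.

By Markov's inequality, condition 2 holds in all rounds with probability $1-o(1)$.

The layers beyond $K$ satisfy $\sum_{j>K}K2^j\sigma_j\le m^{-100}$. So their contributions are dominated by the term $m^{-4}\Phi\Phi^{\mathsf T}$. Since $\sigma_j=\kappa^\nu\sigma_{j+\nu}$, in a good round each of $\Sigma_h,\tilde\Sigma_h$ is dominated by $\kappa^{2\nu}+2$ times the other. Also $\|\mu_h-\tilde\mu_h\|_{\tilde\Sigma_h}\le K(K+1)\kappa^\nu+1$. Thus, for every $h$,
$$\tilde\Sigma_h\preceq W_r^2\Sigma_h,\qquad\|\tau_r-\tilde\mu_h\|_{\tilde\Sigma_h}\le W_r. \tag{6.1}$$

Define a reference process $Q_h$ for generating answers. In round $r$, condition $\mathcal N(\tilde\mu_h,W_r^2\tilde\Sigma_h)$ on the earlier answers, and sample the new ones. This process is independent of the symbols of layer $h$.

Schur complements preserve the order $\preceq$. So by (6.1), in a good round the true conditional density is at most $e^{1/2}W_r^{2d_r}$ times the reference density. Consequently, if an event $\mathcal E$ depends only on $\tau_r$, the symbols of layer $h$, and the next ghost, then
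$$\Pr[\mathcal E\text{ and rounds }1,\dots,r\text{ are good}]\le\mathbb E_{Q_h}\big[2^{\beta_r}\mathbf 1_{\mathcal E}\big]. \tag{6.2}$$

Each inequality in condition 1 involves just one true layer. Let $\mathcal E$ be the event that an inequality involving true layer $h$ fails in round $r+1$. Under $Q_h$, given $\tau_r$, Lemma 6.1 bounds its probability by $O(D2^{-\nu_{r+1}})$. For the middle inequality, note that $u_h-\tilde u_h$ is a sum of $2^{h+1}$ independent copies of $\Phi(a)-\Phi(a')$.

So (6.2) is $O(DK^{-10})$. Summing over $h$ and $r$ shows that all rounds are good with probability $1-o(1)$.

Finally, apply (6.2) to the event that the output set meets layer $h$. Summing over the top layers gives
$$\sum_{h\le5\log Y}Y\cdot2^{h+1}\cdot Y^{-7}\le4/Y.\qquad∎$$

### 6.1 The Final Argument

*Proof of Theorem 1.* Assume (2.1). Stop the simulator if its list exceeds the bound of Lemma 5.2, which happens with probability $o(1)$. It then makes $O(ps/\log m)$ measurements in $p$ rounds.

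If $C$ is large enough, (2.1) implies the hypothesis of Lemma 6.2. So the simulation is clean with probability $1-o(1)$. By Lemma 5.1, the algorithm finds a duplicate with probability $o(1)$.

Hence, for a correct algorithm, the second inequality of (2.1) fails for $s'=\max(s,K)$. That is,
$$s'>C^{-1}\log m\,(\log m/\log\log m)^{1/p}.$$
Now consider the stream $1,\dots,m,a$ with $a$ uniform. For fixed coins there are at most $2^s$ outputs, so $2^s\ge3m/4$. Thus $s\ge s'/2$, and the theorem follows. ∎

## 7 A Multi-Pass Algorithm

We combine random scaling [AKO11, JST11], adaptive recovery [IPW11, KP19], and the sign test of [GR09].

*Proof of Theorem 2.* The case $p=1$ is in [JST11], so assume $p\ge2$. Let $f_a$ be the frequency of $a$ minus one, and put $X=\|f\|_1\le2m+1$. The positive entries of $f$ sum to more than $X/2$.

**Isolating a duplicate.** Let $A$ be a large constant, and let $M=O(m)$ be a power of two exceeding $A(2m+1)$. Choose pairwise independent uniform $U_a\in[M]$, and put $z_a=\lceil M/U_a\rceil f_a$. For positive $f_a$, we have $\Pr[z_a\ge AX]\ge f_a/(2AX)$.

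Condition on $U_a$. For $b\ne a$ we have $\Pr[|z_b|\ge v]\le2|f_b|/v$. So some other $|z_b|$ reaches $8X$ with probability at most $1/4$, and the expected sum of the smaller $z_b^2$ is at most $32X^2$. It follows that, with probability at least $1/(8A)$, some $a$ satisfies
$$z_a\ge AX,\qquad\sum_{b\ne a}z_b^2\le128X^2.$$
Here we used that these events are disjoint for different $a$.

**Finding it.** Rename the symbols by a random affine permutation of $\mathbb F_{2^K}$, and choose pairwise independent signs $\epsilon_b$. Let $d=\lceil K^{1/p}\rceil$, $B_0=0$ and $B_r=\min(d^r,K)$. Pass $r$ extends the known prefix of the name of $a$ from $B=B_{r-1}$ bits to $B_r$ bits. We stop when $B_r=K$.

Put $q=2^{\lfloor B/4\rfloor+1}$. By the Gilbert–Varshamov bound, prefixes of length $B_r$ have a code over $\{0,\dots,q-1\}$ of length $O(d)$ and relative distance $1/4$. Let $c_j(b)$ be digit $j$ for the prefix of $b$. Summing over the symbols with the known prefix, compute
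$$\alpha=\sum_b\epsilon_bz_b,\qquad\alpha_j=\sum_b\epsilon_bz_bc_j(b).$$
Round the ratios $\alpha_j/\alpha$, and decode.

Consider the run in which every pass is given the correct prefix. Any other symbol shares it with probability at most $2^{-B}$. By Chebyshev's inequality, a digit is wrong with probability $O(q^22^{-B}/A^2)=O(2^{-B/2}/A^2)$. By Markov's inequality, decoding fails with probability of the same order. These probabilities sum to $O(A^{-2})<1/4$.

**Verifying it.** In the last pass, compute a constant number of further copies of $\alpha$, each with fresh 4-wise independent signs. Accept the candidate $a'$ if it has the known prefix and $\epsilon_{a'}\alpha>0$ in every copy.

The variable $\epsilon_{a'}\alpha-z_{a'}$ has mean zero, and its fourth moment is at most three times its squared variance. By Hölder's inequality, it is nonpositive with probability at least $1/12$. So enough copies make the probability of accepting a non-duplicate an arbitrarily small constant. In the last pass $B\ge K/d\ge\sqrt K/2$, so the isolated $a$ is rejected with probability $o(1)$.

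A constant number of parallel runs gives success probability $3/4$. Each run stores $O(d)$ counters of $O(\log m)$ bits, and $O(\log m)$ random bits. ∎

## References

[AKO11] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[CLM+15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[CS10] E. Croot and O. Sisask. A probabilistic technique for finding almost-periods of convolutions. *GAFA*, 20, 2010.

[GPW17] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

[GR09] P. Gopalan and J. Radhakrishnan. Finding duplicates in a data stream. In *SODA*, 2009.

[Hal77] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8, 1977.

[HLY19] K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. In *CCC*, 2019.

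[IPW11] P. Indyk, E. Price, and D. P. Woodruff. On the power of adaptivity in sparse recovery. In *FOCS*, 2011. arXiv:1110.3850.

[JST11] H. Jowhari, M. Sağlam, and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In *PODS*, 2011. arXiv:1012.4889.

[KNP+17] M. Kapralov, J. Nelson, J. Pachocki, Z. Wang, D. P. Woodruff, and M. Yahyazadeh. Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams. In *FOCS*, 2017. arXiv:1704.00633.

[KP19] A. Kamath and E. Price. Adaptive sparse recovery with limited adaptivity. In *SODA*, 2019.

[KP20] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020. arXiv:1905.02358.

[KV83] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 11, 1983.

[LNW14] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

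[MNSZ22] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[Mut05] S. Muthukrishnan. *Data Streams: Algorithms and Applications*. Now Publishers, 2005.

[PW13] E. Price and D. P. Woodruff. Lower bounds for adaptive sparse recovery. In *SODA*, 2013. arXiv:1205.3518.

[Tar07] J. Tarui. Finding a duplicate and a missing item in a stream. In *TAMC*, 2007.

[TV06] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
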